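\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\E{\mathbb{E}}
\def\dd{\mathrm{d}}
\def\cL{\mathcal{L}}
\def\bA{\mathbf{A}}
\def\bC{\mathbf{C}}
\def\bD{\mathbf{D}}
\def\bI{\mathbf{I}}
\def\bK{\mathbf{K}}
\def\bN{\mathbf{N}}
\def\bT{\mathbf{T}}
\def\bU{\mathbf{U}}
\def\bW{\mathbf{W}}
\def\bX{\mathbf{X}}
\def\bc{\bm{c}}
\def\bxi{\bm{\xi}}
\def\bom{\bm{\omega}}

\title{\textbf{A Square Root Law for Latent Dimension Covariance Functions on Spheres Across Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

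\begin{abstract}
\noindent
Alegr\'ia, Porcu, Furrer and Mateu build $m$-variate covariances of Gneiting type on the sphere $\Sp^d$ across time by placing the components at latent points of $\R^k$. Their construction raises a function of the geodesic distance to the power $k/2$, which becomes $(m-1)/2$ when the latent points are unrestricted. We determine, up to absolute constants and jointly in $d$, $k$ and $m$, the least power that keeps the model valid for all generating functions and all latent points. For $m\geq3$ unrestricted points it has order $\min\{m,\sqrt{dm}\}$, and on $\Sp^2$ it lies between $\sqrt{m/2}-1$ and $15\sqrt m$. The lower bounds come from explicit configurations built on a simplex. The upper bound comes from an entropy inequality for Gaussian kernel matrices. For fixed $d$, the order drops to $\log m$ if the squared latent distances enter through a fixed power smaller than one. If the geodesic distance is replaced by the squared chordal distance, then $k/2$ cannot be lowered at all once $m\geq k+2$.
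\end{abstract}

\section{Introduction}

Climate models and reanalyses report many variables at once, over the whole globe and at many times. A Gaussian model for such data needs a matrix-valued covariance function on $\Sp^d\times\R$, where $\Sp^d$ is the unit sphere of $\R^{d+1}$ and $d=2$ represents the Earth. Spatial separation is measured by the geodesic distance $\theta=\arccos(\bm x^\top\bm y)$. Validity conditions for such covariances tend to tighten as the number $m$ of variables grows, and it is useful to know how much of this tightening is unavoidable.

The latent dimension approach \citep{PGM06,AG10} assigns a point $\bxi_i\in\R^k$ to the $i$th variable and evaluates a univariate covariance on the enlarged domain. \citet{APFM17} brought this approach to spheres across time, nesting the construction of \citet{G02} inside its spherical version due to \citet{PBG16}. In their model the squared latent distances are divided by $f_2(\theta)$, where $f_2$ is a Bernstein function, and the whole covariance is multiplied by $f_2(\theta)^{-k/2}$. Since $m$ points in general position span $m-1$ dimensions, a general latent structure calls for an exponent that is linear in $m$.

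The value $k/2$ is produced by a Fourier transform over $\R^k$. Converse results for the Gneiting class, such as those of \citet{ZP11}, likewise let the rescaled variable range over an entire Euclidean space. Exponents free of the dimension have since been obtained for Stieltjes generators \citep{WP19} and generalized Stieltjes generators \citep{BM20}, families that exclude the exponential function. As far as we know, nothing smaller than $k/2$ has been shown to work for the full class, and no lower bound in terms of $m$ is available.

A multivariate model, however, uses only $m$ points of the latent space. We show that this changes the order of the exponent. For $m\geq k+2$, the least exponent that is valid for all generators and all latent points is, up to absolute constants,
$$\min\Big\{k,\ \sqrt{k(d+\ell)}\Big\},$$
where $\ell$ is the largest integer with $\binom{k+1+\ell}{\ell}\leq m$. In particular, on a fixed sphere, $m$ unrestricted latent points need an exponent of order $\sqrt m$, and no smaller order will do. We also find the order of the least exponent for rough generators, and its exact value for the squared chordal distance when $m\geq k+2$.

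The proofs borrow several ideas. The simplest of our extremal configurations, a small regular simplex with its center, was used by \citet[Proposition 2.2]{GMO18} to separate the classes of radial positive definite functions in consecutive dimensions. The upper bound uses a random tilting of coefficients modeled on stochastic localization and its entropy estimates \citep{E13,E20}. The entropy that we follow along this process is the entanglement potential of quantum optics \citep{ACR05}, where a link between entanglement and reduced variances is known for two modes \citep{GWKWC03}. No result from these four papers is needed below. The case of rough generators relies on an inequality of \citet{V20}.

Section \ref{sec:model} defines the model and its least exponent. Section \ref{sec:results} states the results, Section \ref{sec:example} works out the basic extremal example, and Section \ref{sec:discussion} discusses what remains open. The proofs are in the Appendices.

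\section{Latent Dimension Covariances and Their Exponent}\label{sec:model}

A continuous mapping $\bC:[0,\pi]\times\R\to\R^{m\times m}$, with symmetric values and even in its second argument, is a \emph{covariance} on $\Sp^d\times\R$ if
$$\sum_{p,p'=1}^N\bc_p^\top\,\bC\big(\theta(\bm x_p,\bm x_{p'}),t_p-t_{p'}\big)\,\bc_{p'}\geq0$$
for all finite collections of points $(\bm x_p,t_p)\in\Sp^d\times\R$ and vectors $\bc_p\in\R^m$. Covariances on $\Sp^d$ or $\R^n$ are defined in the same way.

Throughout, $g$ is continuous on $[0,\infty)$ and completely monotone, meaning that $(-1)^ng^{(n)}\geq0$ on $(0,\infty)$ for all $n\geq0$. A Bernstein function is a continuous function $f:[0,\infty)\to(0,\infty)$ whose derivative is completely monotone on $(0,\infty)$. Take latent points $\bxi_1,\ldots,\bxi_m\in\R^k$, not necessarily distinct, and put $\zeta_{ij}=\|\bxi_i-\bxi_j\|^2$. For Bernstein functions $f_1,f_2$ and an exponent $a\geq0$, consider
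\begin{equation}\label{model}
\mathrm C_{ij}(\theta,u)=\frac{1}{f_2(\theta)^{a}\,\big\{f_1\big(\zeta_{ij}/f_2(\theta)\big)\big\}^{1/2}}\;
g\left(\frac{u^2}{f_1\big(\zeta_{ij}/f_2(\theta)\big)}\right),\qquad(\theta,u)\in[0,\pi]\times\R .
\end{equation}
Theorem 3.2 of \citet{APFM17} shows that (\ref{model}) is a covariance on $\Sp^d\times\R$ when $a=k/2$. The two Euclidean dimensions are interchanged between the statement of that theorem and its proof. We follow the proof, where the power of $f_2$ is half the dimension of the variable that $f_2$ divides. The two readings agree for $k=1$, the case fitted to data in that paper.

The exponent has two roles. First, every component has spatial correlation $\varrho(\theta)=\{f_2(0)/f_2(\theta)\}^a$, so for a given $f_2$ a large exponent forces a fast decay. Second, the latent distances enter through $\zeta_{ij}\,\varrho(\theta)^{1/a}/f_2(0)$. For a given margin, $1/a$ therefore measures the interaction between space and the components.

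We call $a$ \emph{admissible} for $(d,k,m)$ if (\ref{model}) is a covariance on $\Sp^d\times\R$ for all $g$, $f_1$, $f_2$ and all $\bxi_1,\ldots,\bxi_m\in\R^k$. Negative powers of $f_2(\theta)$ are covariances (see Lemma \ref{lem:polya}), and covariances are closed under products and limits. Hence the admissible exponents form a half-line $[a_d(k,m),\infty)$. The number $a_d(k,m)$ is nondecreasing in $d$, $k$ and $m$. Any $m$ points lie in an affine space of dimension $m-1$, so for $k\geq m-1$ it equals
$$a_d(m):=a_d(m-1,m),$$
the least exponent for unrestricted latent points.

\section{Sharp Orders for the Least Exponent}\label{sec:results}

\subsection{The Square Root Law}

Define
\begin{equation}\label{ell}
\ell=\ell(k,m)=\max\left\{j\geq0:\ \binom{k+1+j}{j}\leq m\right\}.
\end{equation}
Note that $\ell\geq1$ exactly when $m\geq k+2$. Our main result is the following.

\begin{thm}\label{thm:main}
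There is an absolute constant $c_0>0$ such that the following holds for all positive integers $d$, $k$ and $m$.
\begin{itemize}
\item[(1)] We have $a_d(k,m)\leq\min\big\{k/2,\ 10\sqrt{k(d+\ell)}\big\}$.
\item[(2)] If $m\geq k+2$, then
$$a_d(k,m)\geq c_0\min\big\{k,\ \sqrt{k(d+\ell)}\big\}\qquad\text{and}\qquad a_d(k,m)\geq\sqrt{k/2+1}-1 .$$
\item[(3)] For fixed $d$ and $k$, $a_d(k,m)\to k/2$ as $m\to\infty$.
\end{itemize}
The lower bounds already hold for the subfamily $g(t)=e^{-t}$, $f_1(t)=1+t$, $f_2(\theta)=1+\theta/c_S$, with $c_S>0$.
\end{thm}

Appendix \ref{app:main} contains the proof. To read the theorem, fix the sphere and let $m\geq k+2$. As long as $m$ is at most a fixed power of $k$, the index $\ell$ stays bounded and the least exponent has order $\sqrt k$. The order $k$ is reached only when the number of components is exponential in $k$.

Applying part (1) with $k=m-1$, where $\ell=0$, and part (2) with $k=m-2$, we obtain the order in the remaining range $k\geq m-1$.

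\begin{cor}\label{cor:main}
For $d\geq1$ and $m\geq3$,
$$\frac{c_0}{3}\min\{m,\sqrt{dm}\}\leq a_d(m)\leq10\min\{m,\sqrt{dm}\}.$$
On the two-dimensional sphere, $\sqrt{m/2}-1\leq a_2(m)\leq15\sqrt m$.
\end{cor}

\subsection{Rough Generators and the Chordal Distance}

The Bernstein functions tabulated by \citet{APFM17} depend on their argument through $t^\alpha$, with $0<\alpha\leq1$. The lower bounds above use $\alpha=1$. Any fixed $\alpha<1$ gives a much smaller exponent.

\begin{thm}\label{thm:rough}
Fix $d\geq1$ and $0<\alpha<1$, and restrict (\ref{model}) to functions $f_1(t)=\tilde f(t^\alpha)$ with $\tilde f$ a Bernstein function. Let $a_{d,\alpha}(m)$ be the least exponent that gives a covariance on $\Sp^d\times\R$ for all $g$, $\tilde f$, $f_2$ and any $m$ latent points in any dimension. There is a constant $C_{d,\alpha}$ such that
$$\frac\alpha2\log(m-1)\leq a_{d,\alpha}(m)\leq C_{d,\alpha}\log m,\qquad m\geq3 .$$
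\end{thm}

The gain in Theorem \ref{thm:main} depends on $f_2$ being a Bernstein function of the distance itself. Euclidean versions of the Gneiting class use Bernstein functions of the squared distance, which on the sphere is $\|\bm x-\bm y\|^2=2-2\cos\theta$. For this choice there is no gain.

\begin{thm}\label{thm:chordal}
Replace $f_2(\theta)$ by $f_2(2-2\cos\theta)$ everywhere in (\ref{model}). For $d,k\geq1$ and $m\geq k+2$, the resulting mapping is a covariance on $\Sp^d\times\R$ for all $g$, $f_1$, $f_2$ and all $\bxi_1,\ldots,\bxi_m\in\R^k$ if and only if $a\geq k/2$.
\end{thm}

These two theorems are proved in Appendices \ref{app:rough} and \ref{app:chordal}. Table \ref{tab} compares the three regimes.

\begin{table}[h]
\centering
\caption{Least exponent for $m\geq3$ unrestricted latent points on a fixed sphere. The Fourier argument gives the sufficient value $(m-1)/2$ in all three cases.}\label{tab}
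\medskip
\begin{tabular}{lll}\hline\hline
Argument of $f_2$ & Function $f_1$ & Least exponent\\ \hline
$\theta$ & $\tilde f(t^\alpha)$, with $\alpha<1$ fixed & of order $\log m$\\
$\theta$ & any Bernstein function & of order $\sqrt m$\\
$2-2\cos\theta$ & any Bernstein function & between $(m-2)/2$ and $(m-1)/2$\\ \hline
\end{tabular}
\end{table}

\section{Example: A Simplex and Its Center}\label{sec:example}

We show how the model fails below the square root threshold. Let $m=k+2$ and $\nu=k/2$, and take the subfamily in Theorem \ref{thm:main}. Let $\bm v_0,\ldots,\bm v_k$ be the vertices of a regular simplex in $\R^k$, normalized by
\begin{equation}\label{simplex}
\sum_{j=0}^k\bm v_j=\bm 0,\qquad\frac1{k+1}\sum_{j=0}^k\bm v_j\bm v_j^\top=\frac12\,\bI .
\end{equation}
Place one component at the origin and the others at $\delta\bm v_j$. Form the linear combination with weight $\delta^{-2}-\beta$ on the central component and $-\delta^{-2}/(k+1)$ on each of the others, where $\beta\in\R$. If the model is valid, the temporal Fourier transform of the covariance of this combination is a spatial covariance at each frequency. By (\ref{ft}) and Lemma \ref{lem:simplex} below, the transform at frequency $2$ tends, as $\delta\to0$, to a positive multiple of $h(1+\theta/c_S)$, where
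\begin{equation}\label{three}
h(s)=\nu(\nu+1)s^{-a-2}-2\beta\nu s^{-a-1}+\beta^2s^{-a}.
\end{equation}
For $a>0$ and $\beta=\nu(a+1)/a$,
$$h'(1)=\frac\nu a\,\{\nu-a(a+2)\}.$$
This is positive when $a<\sqrt{\nu+1}-1=\sqrt{m/2}-1$. The limit is then larger at small positive distances than at distance zero, which no covariance can be. So the model is invalid for all sufficiently small $\delta$. Higher values of $\ell$ correspond to latent points that are sums of up to $\ell$ of the vectors $\delta\bm v_j$.

\section{Discussion}\label{sec:discussion}

On a fixed sphere and for unrestricted latent points, the exponent of the latent dimension Gneiting class can be lowered from order $m$ to order $\sqrt m$, and no further. This is a statement about the whole class. Particular generators or particular latent points may allow less, as Theorem \ref{thm:rough} shows.

We have not found the best constants. The bound in part (1) of Theorem \ref{thm:main} is below $k/2$ only when $k>400(d+\ell)$, so it concerns highly multivariate fields and does not alter the bivariate data analysis of \citet{APFM17}. The explicit lower bounds and Theorem \ref{thm:chordal} apply from three components on. We do not know whether $a_2(m)/\sqrt m$ converges, nor how $a_{d,\alpha}(m)$ passes from order $\log m$ to order $\sqrt m$ when $\alpha$ tends to one with $m$.

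\appendix
\section*{Appendices}

\section{Background and Reduction to One Variable}\label{app:background}

For latent points $\bxi_1,\ldots,\bxi_m\in\R^k$, a vector $\bc\in\R^m$ and $0<\alpha\leq1$, put
\begin{equation}\label{Qh}
Q_{\bc}(t)=\sum_{i,j}c_ic_je^{-t\zeta_{ij}},\qquad
h_{\bc,\alpha}(s)=s^{-a}\sum_{i,j}c_ic_j\exp\{-(\zeta_{ij}/s)^\alpha\}.
\end{equation}
We write $h_{\bc}(s)=h_{\bc,1}(s)=s^{-a}Q_{\bc}(1/s)$ and $\nu=k/2$. The first lemma removes the time variable, by the Fourier argument of \citet{G02}.

\begin{lem}\label{lem:reduce}
Let $\varphi:[0,\pi]\to(0,\infty)$ be continuous, and let $\bC$ be given by (\ref{model}) with $\varphi(\theta)$ in place of $f_2(\theta)$. The following statements, each required for all $\bxi_1,\ldots,\bxi_m\in\R^k$, are equivalent.
\begin{itemize}
\item[(1)] $\bC$ is a covariance on $\Sp^d\times\R$ for all $g$ and all $f_1(t)=\tilde f(t^\alpha)$ with $\tilde f$ a Bernstein function.
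\item[(2)] $\bC$ is a covariance on $\Sp^d\times\R$ for $g(t)=e^{-t}$ and $f_1(t)=1+t^\alpha$.
\item[(3)] $h_{\bc,\alpha}(\varphi(\theta))$ is a covariance on $\Sp^d$ for all $\bc\in\R^m$.
\end{itemize}
\end{lem}

\textbf{Proof of Lemma \ref{lem:reduce}} Clearly (1) implies (2). For the functions in (2),
\begin{equation}\label{ft}
\int_\R\mathrm C_{ij}(\theta,u)\cos(2u)\,\dd u=\frac{\sqrt\pi}{e}\,\varphi(\theta)^{-a}\exp\{-(\zeta_{ij}/\varphi(\theta))^\alpha\}.
\end{equation}
The matrix on the left is the limit, as $T\to\infty$, of the spatial covariances
$$T^{-1}\int_0^T\!\int_0^T\bC(\theta,t-t')\cos(2t-2t')\,\dd t\,\dd t'.$$
This gives (3).

Assume (3). By the theorem of \citet{S42}, a continuous function of $\theta$ is a covariance on $\Sp^d$ exactly when it is a series in the normalized Gegenbauer polynomials with nonnegative summable coefficients. The matrix $[\varphi^{-a}\exp\{-(\zeta_{ij}/\varphi)^\alpha\}]$ has symmetric coefficient matrices, and (3) makes them positive semidefinite. Its series converges by polarization, so it is a covariance on $\Sp^d$. Dilating the latent points, we see that $[\varphi^{-a}\exp\{-t(\zeta_{ij}/\varphi)^\alpha\}]$ is a covariance for every $t\geq0$. For real $w$, the function $\exp(-w^2\tilde f)$ is completely monotone, hence a mixture of exponentials. Thus $[\varphi^{-a}\exp\{-w^2f_1(\zeta_{ij}/\varphi)\}]$ is a covariance on $\Sp^d$. Finally, write $g(t)=\int e^{-ty}\sigma(\dd y)$ with $\sigma$ a finite measure on $[0,\infty)$. For every $f>0$,
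$$f^{-1/2}g(u^2/f)=\pi^{-1/2}\int\!\!\int_\R\cos(2\sqrt y\,wu)\,e^{-w^2f}\,\dd w\,\sigma(\dd y).$$
So $\bC$ is a mixture of products of spatial and temporal covariances, and (1) follows. \hfill$\square$

Next we need a P\'olya criterion of the type studied by \citet{BCX14}. From now on,
$$r=\lfloor d/2\rfloor+2 .$$

\begin{lem}\label{lem:polya}
Let $h$ be smooth on $(0,\infty)$, with $(-1)^ih^{(i)}\geq0$ for $0\leq i\leq r$. Then $h(f(\theta))$ is a covariance on $\Sp^d$ for every Bernstein function $f$.
\end{lem}

\textbf{Proof of Lemma \ref{lem:polya}} By Fa\`a di Bruno's formula, $\psi=h\circ f$ satisfies the same sign conditions. It is continuous at zero, so the representation of multiply monotone functions \citep{W56} gives
$$\psi(\theta)=\psi(\infty)+\frac1{(r-1)!}\int_0^\infty(t-\theta)_+^{r-1}(-1)^r\psi^{(r)}(t)\,\dd t,\qquad\theta\geq0 .$$
Put $n=r-2$, so that $d\leq2n+1$. For $0<t\leq\pi$, the function $(t-\theta)_+^{n+1}$ is a covariance on $\Sp^{2n+1}$. This is the triangular covariance on the circle when $n=0$, and is due to \citet{X18} in general; see also \citet{NM19}. For $t>\pi$, it is an integer power of $t-\pi/2+\arcsin(\cos\theta)$. That is a power series in $\cos\theta$ with nonnegative coefficients, hence a covariance on every sphere. \hfill$\square$

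We call $F(\bom)=\sum_{j=1}^mc_j\exp(\imath\,\bom^\top\bxi_j)$, with real $c_j$, an \emph{exponential sum with $m$ terms}. Let $\mu_F$ be the image of the measure $(4\pi)^{-\nu}|F(\bom)|^2e^{-\|\bom\|^2/4}\dd\bom$ under $\bom\mapsto\|\bom\|^2/4$. The Fourier transform of the Gaussian function gives
\begin{equation}\label{spec}
Q_{\bc}(1/s)=s^\nu\int_0^\infty e^{-(s-1)x}\mu_F(\dd x),\qquad
-Q_{\bc}'(1)=\int_0^\infty(\nu-x)\,\mu_F(\dd x).
\end{equation}
In particular, $h_{\bc}$ is completely monotone when $a\geq\nu$. For $F=1$, the measure $\mu_F$ is the Gamma distribution with shape $\nu$ and unit scale.

\begin{lem}\label{lem:simplex}
Let $F$ be an exponential sum with $m$ terms and $P$ a real polynomial of degree at most $j$. There are exponential sums $F_\delta$ with at most $m\binom{k+1+j}{j}$ terms such that, for all $s>0$ and all integers $i\geq0$,
$$\lim_{\delta\to0}\int x^ie^{-(s-1)x}\mu_{F_\delta}(\dd x)=\int x^ie^{-(s-1)x}P(x)^2\mu_F(\dd x).$$
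\end{lem}

\textbf{Proof of Lemma \ref{lem:simplex}} With the simplex (\ref{simplex}), set
$$S_\delta(\bom)=\delta^{-2}\Big\{1-\frac1{k+1}\sum_{p=0}^k\exp(\imath\delta\,\bom^\top\bm v_p)\Big\}.$$
Taylor's formula shows that $|S_\delta(\bom)|\leq\|\bom\|^2/4$ and $S_\delta(\bom)\to\|\bom\|^2/4$. The function $P(S_\delta)$ is a real polynomial of degree at most $j$ in $k+1$ exponentials, so it has at most $\binom{k+1+j}{j}$ terms. Take $F_\delta=F\,P(S_\delta)$ and use dominated convergence. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\Lambda(k,M)$ be the least nonnegative constant such that $-Q_{\bc}'(1)\leq\Lambda(k,M)\,Q_{\bc}(1)$ for any $M$ points of $\R^k$ and all $\bc\in\R^M$. It is the least $a$ for which all the corresponding functions $h_{\bc}$ are nonincreasing. We first bound $\Lambda$, then pass to higher derivatives, and finally prove the lower bounds.

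\subsection{An Entropy Inequality for Gaussian Kernel Matrices}

\begin{lem}\label{lem:entropy}
For all positive integers $k$ and $M$, and all $0<\varepsilon<1$,
$$\Lambda(k,M)\leq3\varepsilon k+\frac{\log M}{\varepsilon\log(1/\varepsilon)} .$$
\end{lem}

\textbf{Proof of Lemma \ref{lem:entropy}} After merging repeated points and deleting zero coefficients, we may assume that the points are distinct and that every $c_i$ is nonzero. We keep the points fixed and let $(t,\bc)$ vary in $(0,\infty)\times(\R\setminus\{0\})^M$. The matrix $\bK_t=[e^{-t\zeta_{ij}/2}]$ is strictly positive definite. With $\bD=\operatorname{diag}(\bc)$, let $\lambda_1,\ldots,\lambda_M$ be the eigenvalues of $\bK_t^{1/2}\bD\bK_t^{1/2}$. They are real and nonzero. Define
$$q=\sum_i\lambda_i^2=Q_{\bc}(t),\qquad R=-\partial_tq,\qquad H=q\log q-\sum_i\lambda_i^2\log\lambda_i^2 .$$
Since $H/q$ is the entropy of the probability vector $(\lambda_i^2/q)$, we have $0\leq H\leq q\log M$. Introduce the operator
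$$\cL=-\partial_t+\sum_{i,j}\bxi_i^\top\bxi_j\,c_ic_j\,\partial_{c_i}\partial_{c_j}-\sum_i\|\bxi_i\|^2c_i\,\partial_{c_i}.$$
In Steps 1--4 we show that
\begin{equation}\label{pointwise}
\cL H\leq0\qquad\text{and}\qquad R\leq\frac{2\varepsilon k}{t}\,q-\frac{\cL H}{2\varepsilon\log(1/\varepsilon)} .
\end{equation}
In Step 5 we integrate this along the diffusion generated by $\cL$.

\emph{Step 1: derivatives of spectral sums.} Fix $(t,\bc)$. Choose an invertible $\bU$ with $\bU^\top\bU=\bK_t$ and $\bU\bD\bU^\top=\bT:=\operatorname{diag}(\lambda_1,\ldots,\lambda_M)$. For $p=1,\ldots,k$, let $\bX_p$ be the diagonal matrix of the $p$th coordinates of the points, and set
$$\bA_p=\bU\bX_p\bU^{-1},\qquad\bN_p=\bU\bX_p\bD\bU^\top=\bA_p\bT,\qquad w_{ij}=\sum_p(\bN_p)_{ij}^2 .$$
Each $\bN_p$ is symmetric, so $w_{ij}=w_{ji}\geq0$. From $(\bA_p)_{ij}=(\bN_p)_{ij}/\lambda_j$ we get
\begin{equation}\label{diag}
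\sum_p(\bA_p^2)_{ii}=\sum_j\frac{w_{ij}}{\lambda_i\lambda_j},\qquad
\sum_p(\bA_p^\top\bA_p)_{ii}=\sum_j\frac{w_{ij}}{\lambda_i^2},\qquad
\sum_p(\bA_p\bA_p^\top)_{ii}=\sum_j\frac{w_{ij}}{\lambda_j^2}.
\end{equation}

Let $\phi$ be real analytic on $\R\setminus\{0\}$. Then $\Phi=\sum_i\phi(\lambda_i)$ is smooth in $(t,\bc)$. For symmetric $\bN$, the first two derivatives of $z\mapsto\operatorname{tr}\phi(\bT+z\bN)$ at zero are
$$\sum_i\phi'(\lambda_i)\bN_{ii}\qquad\text{and}\qquad\sum_{i,j}\bN_{ij}^2\,\phi'[\lambda_i,\lambda_j].$$
Here $\phi'[\lambda_i,\lambda_j]=\{\phi'(\lambda_i)-\phi'(\lambda_j)\}/(\lambda_i-\lambda_j)$, read as $\phi''(\lambda_i)$ when $\lambda_i=\lambda_j$ \citep[Section V.3]{B97}. Moving $\bc$ in the direction $\bX_p\bc$ moves $\bT$ in the direction $\bN_p$, and the direction $\bX_p^2\bc$ corresponds to $\bA_p^2\bT$. Hence the last two terms of $\cL\Phi$ are
$$\sum_{i,j}w_{ij}\,\phi'[\lambda_i,\lambda_j]\qquad\text{and}\qquad-\sum_{i,j}w_{ij}\frac{\phi'(\lambda_i)}{\lambda_j}.$$
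For the first term, note that
$$-\partial_t\bK_t=\frac12\sum_p(\bX_p^2\bK_t-2\bX_p\bK_t\bX_p+\bK_t\bX_p^2)=\bU^\top\bW\bU,\qquad
\bW=\frac12\sum_p\{(\bA_p^\top)^2-2\bA_p^\top\bA_p+\bA_p^2\}.$$
The eigenvalues at $(t-z,\bc)$ are therefore those of $\mathbf G^{1/2}\bT\mathbf G^{1/2}$, with $\mathbf G=\bI+z\bW+O(z^2)$. By (\ref{diag}),
\begin{equation}\label{dt}
-\partial_t\Phi=\sum_i\phi'(\lambda_i)\lambda_i\bW_{ii}=\sum_{i,j}w_{ij}\,\phi'(\lambda_i)\Big(\frac1{\lambda_j}-\frac1{\lambda_i}\Big).
\end{equation}
Adding the three terms and symmetrizing in $i$ and $j$,
\begin{equation}\label{LPhi}
\cL\Phi=\sum_{i,j}w_{ij}\Big\{\phi'[\lambda_i,\lambda_j]-\frac{\phi'(\lambda_i)}{2\lambda_i}-\frac{\phi'(\lambda_j)}{2\lambda_j}\Big\}.
\end{equation}
Put $x_{ij}=\lambda_i/\lambda_j$. For $\phi(\lambda)=\lambda^2$, Equations (\ref{LPhi}) and (\ref{dt}) give $\cL q=0$ and
\begin{equation}\label{R}
R=\sum_{i\neq j}w_{ij}\,(x_{ij}+x_{ij}^{-1}-2).
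\end{equation}

\emph{Step 2: the entropy.} For $\phi(\lambda)=\lambda^2\log\lambda^2$, the expression in braces in (\ref{LPhi}) equals $J(x_{ij})$, where
$$J(x)=\frac{x+1}{x-1}\log x^2\quad(x\neq0,1),\qquad J(1)=4 .$$
The function $J$ is nonnegative and $J(1/x)=J(x)$. By the chain rule, $\cL q=0$ and the Cauchy--Schwarz inequality,
$$\cL(q\log q)=\frac4q\sum_p\Big\{\sum_i\lambda_i(\bN_p)_{ii}\Big\}^2\leq4\sum_iw_{ii}.$$
The diagonal terms of (\ref{LPhi}) cancel this bound, leaving
\begin{equation}\label{LH}
-\cL H\geq\sum_{i\neq j}w_{ij}\,J(x_{ij})\geq0 .
\end{equation}

\emph{Step 3: the dimension.} Let $Y$ be a Gaussian field on $\R^k$ with covariance $e^{-t\|\bxi-\bxi'\|^2/2}$. The vector $(Y(\bxi_i))_i$ has covariance matrix $\bK_t$. The vector $(\partial_pY(\bxi_i))_i$ has covariance matrix
$$t\bK_t-t^2(\bX_p^2\bK_t-2\bX_p\bK_t\bX_p+\bK_t\bX_p^2),$$
and its cross-covariance with $(Y(\bxi_i))_i$ is $-t(\bX_p\bK_t-\bK_t\bX_p)=-t\,\bU^\top(\bA_p^\top-\bA_p)\bU$. The error in kriging the derivatives from the values thus has covariance matrix $\bU^\top\mathbf S_p\bU$, where
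\begin{align*}
\mathbf S_p&=t\bI-t^2\{(\bA_p^\top)^2-2\bA_p^\top\bA_p+\bA_p^2\}-t^2(\bA_p^\top-\bA_p)(\bA_p-\bA_p^\top)\\
&=t\bI-t^2(\bA_p\bA_p^\top-\bA_p^\top\bA_p).
\end{align*}
So $\mathbf S_p$ is positive semidefinite. Summing its $i$th diagonal entry over $p$ and using (\ref{diag}), we find $\sum_jw_{ij}(\lambda_j^{-2}-\lambda_i^{-2})\leq k/t$. Multiply by $\lambda_i^2$, sum over $i$ and symmetrize to obtain
\begin{equation}\label{dim}
\sum_{i\neq j}w_{ij}\,(x_{ij}-x_{ij}^{-1})^2\leq\frac{2k}t\,q .
\end{equation}

\emph{Step 4: a scalar inequality.} For all real $x\neq0$,
\begin{equation}\label{scalar}
x+x^{-1}-2\leq\varepsilon\,(x-x^{-1})^2+\frac{J(x)}{2\varepsilon\log(1/\varepsilon)} .
\end{equation}
The left side is negative for $x<0$, and both sides are invariant under $x\mapsto1/x$, so assume $x\geq1$. If $x\geq1/\varepsilon$, the first term on the right suffices, because $(x-x^{-1})^2=(x+x^{-1}-2)(x+x^{-1}+2)$. If $1\leq x\leq1/\varepsilon$, the second term suffices. Indeed, $J(x)\geq2\log x$, and $(x-1)/\log x$ is increasing, so that
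$$x+x^{-1}-2\leq x-1\leq\frac{\log x}{\varepsilon\log(1/\varepsilon)}.$$
Now (\ref{pointwise}) follows from (\ref{R})--(\ref{scalar}).

\emph{Step 5: integration.} Let $\bm B_\tau$ be a standard Brownian motion in $\R^k$. For $0\leq\tau\leq1/2$, put
$$t(\tau)=1-\tau,\qquad c_i(\tau)=c_i\exp\big(\sqrt2\,\bxi_i^\top\bm B_\tau-2\|\bxi_i\|^2\tau\big).$$
This process has generator $\cL$, and no $c_i(\tau)$ ever vanishes. Write $q_\tau$, $R_\tau$, $H_\tau$ for the values along it. Since $\E\,c_i(\tau)c_j(\tau)=c_ic_je^{-\tau\zeta_{ij}}$, we have
$$\E q_\tau=Q_{\bc}(1)\qquad\text{and}\qquad\E R_\tau=-Q_{\bc}'(1)$$
for every $\tau$. By It\^o's formula, $H_\tau-\int_0^\tau(\cL H)_{\tau'}\,\dd\tau'$ is a local martingale. It is nonnegative, hence a supermartingale, and therefore
$$\E\int_0^{1/2}(-\cL H)_\tau\,\dd\tau\leq H_0\leq Q_{\bc}(1)\log M .$$
Taking expectations in (\ref{pointwise}) and integrating over $\tau$ gives
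$$-\frac12Q_{\bc}'(1)\leq\Big\{2\varepsilon k\log2+\frac{\log M}{2\varepsilon\log(1/\varepsilon)}\Big\}Q_{\bc}(1).$$
As $4\log2<3$, the lemma follows. \hfill$\square$

\subsection{Higher Derivatives and the Upper Bound}

The next lemma controls $r$ derivatives for $m$ points by means of one derivative for a larger configuration.

\begin{lem}\label{lem:higher}
Let $j=\lfloor r/2\rfloor$ and $M=m\binom{k+1+j}{j}$. Every $a\geq\min\{\nu,\ \Lambda(k,M)+2\sqrt{r\nu}\}$ is admissible for $(d,k,m)$.
\end{lem}

\textbf{Proof of Lemma \ref{lem:higher}} By Lemmas \ref{lem:reduce} and \ref{lem:polya}, it is enough to show that $(-1)^ih_{\bc}^{(i)}(s)\geq0$ for $0\leq i\leq r$. A dilation of the latent points reduces this to $s=1$. The case $a\geq\nu$ was noted after (\ref{spec}). So write $\Lambda=\Lambda(k,M)$ and assume $\Lambda+2\sqrt{r\nu}\leq a<\nu$. We may also assume that the exponential sum $F$ attached to $\bc$ is not identically zero.

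Apply the definition of $\Lambda$ and (\ref{spec}) to the sums $F_\delta$ of Lemma \ref{lem:simplex}, and let $\delta\to0$. This yields
\begin{equation}\label{moment}
\int(x-\nu+\Lambda)\,P(x)^2\,\mu_F(\dd x)\geq0\qquad\text{whenever }\deg P\leq j .
\end{equation}
The measure $\mu_F$ has a density and finite moments of all orders. It therefore has a Gauss quadrature rule with $j+1$ nodes and positive weights, exact up to degree $2j+1\geq r$ \citep[Section 3.4]{Sz75}. Choosing $P$ in (\ref{moment}) to vanish at all nodes but one shows that every node satisfies $x\geq\nu-\Lambda>0$. Put $b=\nu-a$. Since $r<\nu$ and $2\sqrt{rx}\leq\sqrt{r\nu}+x\sqrt{r/\nu}$, at every node
\begin{equation}\label{node}
x-2\sqrt{rx}\geq(\nu-\Lambda)\big(1-\sqrt{r/\nu}\big)-\sqrt{r\nu}\geq\nu-\Lambda-2\sqrt{r\nu}\geq b .
\end{equation}

By (\ref{spec}), $(-1)^ih_{\bc}^{(i)}(1)=\int\Pi_i\,\dd\mu_F$, where
$$\Pi_i(x)=(-\partial_s)^i\big\{s^be^{-(s-1)x}\big\}\Big|_{s=1}$$
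is a polynomial of degree $i$. The function $y(s)$ in braces solves $sy'=(b-sx)y$. Differentiating this equation $i$ times gives
$$\Pi_0=1,\qquad\Pi_1=x-b,\qquad\Pi_{i+1}=(x-b+i)\Pi_i-ix\,\Pi_{i-1}.$$
At a node, (\ref{node}) gives $x-b>0$ and $(x-b)^2\geq4rx$. It follows by induction that $\Pi_i\geq\frac12(x-b)\Pi_{i-1}>0$ for $1\leq i\leq r$, since this inequality implies
$$\Pi_{i+1}\geq\Big(x-b-\frac{2ix}{x-b}\Big)\Pi_i\geq\frac{x-b}2\,\Pi_i .$$
Thus $\Pi_0,\ldots,\Pi_r$ are positive at all nodes, and their integrals are positive. \hfill$\square$

\textbf{Proof of Theorem \ref{thm:main}, part (1)} Lemma \ref{lem:higher} gives $a_d(k,m)\leq k/2$. Put $D=d+\ell$. We may assume $k>400D$, since otherwise $10\sqrt{kD}\geq k/2$. We have $r\leq2D$, $j\leq D$ and $\ell+1\leq D$. By (\ref{ell}), both $m$ and $\binom{k+1+j}j$ are at most
$$\binom{k+1+D}{D}\leq\Big\{\frac{e(k+1+D)}D\Big\}^D\leq\Big(\frac{3k}D\Big)^D\leq\Big(\frac kD\Big)^{5D/4}.$$
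Hence $\log M\leq\frac52D\log(k/D)$. Lemma \ref{lem:entropy} with $\varepsilon=\sqrt{D/k}$ gives $\Lambda(k,M)\leq3\sqrt{kD}+5\sqrt{kD}$. Also $2\sqrt{r\nu}\leq2\sqrt{kD}$. By Lemma \ref{lem:higher}, the exponent $10\sqrt{kD}$ is admissible. \hfill$\square$

\subsection{The Lower Bounds}

\textbf{Proof of Theorem \ref{thm:main}, parts (2) and (3)} Let $m\geq k+2$. Suppose that (\ref{model}) is a covariance for the subfamily in the theorem and for all latent points. Let $G$ have the Gamma distribution with shape $\nu$, and let $P$ be a real polynomial of degree at most $\ell$. By (\ref{spec}) and Lemma \ref{lem:simplex} with $F=1$, the function
$$h_P(s)=s^{\nu-a}\,\E\big\{e^{-(s-1)G}P(G)^2\big\}=s^{-a}\,\E\,P(G/s)^2$$
is a pointwise limit of functions $h_{\bc}$ built on at most $m$ points. By Lemma \ref{lem:reduce}, $h_P(1+\theta/c_S)$ is a covariance on $\Sp^d$ for every $c_S>0$. Below, $c_1,c_2,\ldots$ are positive absolute constants.

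\emph{Dependence on $\ell$.} A covariance is largest at $\theta=0$, so $h_P'(1)\leq0$. This means that
\begin{equation}\label{rayleigh}
a\geq\frac{\E\{(\nu-G)P(G)^2\}}{\E\,P(G)^2}\qquad\text{for all }P\neq0\text{ with }\deg P\leq\ell .
\end{equation}
The orthonormal Laguerre polynomials $L_j$ for the law of $G$ satisfy $\E\{GL_j(G)^2\}=\nu+2j$ and $|\E\{GL_{j-1}(G)L_j(G)\}|=\sqrt{j(\nu+j-1)}$ \citep[Section 5.1]{Sz75}. Maximizing (\ref{rayleigh}) over the span of $L_{j-1}$ and $L_j$ gives
$$a\geq\sqrt{1+j(\nu+j-1)}-(2j-1),\qquad1\leq j\leq\ell .$$
The case $j=1$ is the explicit bound
\begin{equation}\label{explicit}
a\geq\sqrt{\nu+1}-1 .
\end{equation}
If $\nu<16$, this gives $a\geq\nu/6$. If $\nu\geq16$, the choice $j=\min\{\ell,\lfloor\nu/16\rfloor\}$ gives $a\geq\sqrt{j\nu}-2j\geq\sqrt{j\nu}/2$. In both cases
\begin{equation}\label{lowell}
a\geq c_1\min\{k,\sqrt{k\ell}\}.
\end{equation}
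Polynomials are dense in $L^2$ of the weight $(1+x)x^{\nu-1}e^{-x}$, because this weight has an exponential moment. Approximating indicators of short intervals $[0,x_0]$ shows that the supremum in (\ref{rayleigh}) tends to $\nu$ as $\ell\to\infty$. Together with part (1), this proves part (3).

\emph{Dependence on $d$.} For $P(x)=x-\beta$, the function $h_P$ is (\ref{three}). By (\ref{explicit}), $a>0$. Writing $\beta=\nu z/a$ with $z\in\R$, we have
\begin{equation}\label{laplace}
h_P(s)=\frac{\nu^2}{a^2\Gamma(a)}\int_0^\infty e^{-sy}y^{a-1}\big\{(y-z)^2-\eta y^2\big\}\,\dd y,\qquad\eta=\frac{\nu-a}{\nu(a+1)}\geq\frac1{a+1}-\frac1\nu .
\end{equation}
Let $1\leq n\leq d$, and send $\bm x\in\R^n$ to the unit vector in the direction of $(c_S\bm x,1)$. As $c_S\to0$, the geodesic distances between the images, divided by $c_S$, tend to the Euclidean distances. Hence $h_P(1+\|\bm x\|)$ is a covariance on $\R^n$.

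Put $p=n+1$. The spectral density of $e^{-y\|\bm x\|}$ at a frequency of norm $\rho$ is a constant times $y(y^2+\rho^2)^{-p/2}$. By (\ref{laplace}), $h_P(1+\|\bm x\|)$ is the Fourier transform of an integrable function that is continuous away from the origin. This function is nonnegative by Bochner's theorem. Thus
$$\int_0^\infty\big\{(y-z)^2-\eta y^2\big\}e^{-V(y)}\,\dd y\geq0,\qquad V(y)=y-a\log y+\frac p2\log(y^2+\rho^2),$$
for all $z\in\R$ and $\rho>0$. If $Y$ has density proportional to $e^{-V}$, the choice $z=\E Y$ gives
\begin{equation}\label{var}
\operatorname{var}Y\geq\eta\,\E Y^2 .
\end{equation}

Assume first that $a\geq a_0$, where $a_0\geq4$ is an absolute constant chosen below. Take $\rho=2a$ and $p=\min\{d+1,\lfloor a/2\rfloor\}$. Then
$$y^2V''(y)=a+p\chi(y),\qquad\chi(y)=\frac{y^2(\rho^2-y^2)}{(y^2+\rho^2)^2}\in\big(-1,\tfrac18\big],$$
so $V''>0$. For such densities, the inequality of \citet{BL76} states that $\operatorname{var}Y\leq\E\{1/V''(Y)\}$. Let $\tilde Y$ have density proportional to $y^2e^{-V(y)}$. Combining this inequality with (\ref{var}),
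\begin{equation}\label{bl}
\eta\leq\E\,\frac1{a+p\chi(\tilde Y)}=\frac1a-\frac p{a^2}\,\E\,\frac{\chi(\tilde Y)}{1+p\chi(\tilde Y)/a}.
\end{equation}
The last fraction is always at least $-2$. On $[a/3,3a/2]$ we have $\chi\geq1/40$, so there the fraction is at least $1/50$. The function $(y^2+\rho^2)^{-p/2}$ decreases, while $y^p(y^2+\rho^2)^{-p/2}$ increases. Hence $\tilde Y$ lies stochastically between Gamma variables with shapes $a+3-p\geq a/2$ and $a+3$. By Chebyshev's inequality, the probability that $\tilde Y\in[a/3,3a/2]$ tends to one as $a\to\infty$, uniformly in $p\leq a/2$. We choose $a_0$ so that the last expectation in (\ref{bl}) is at least $1/100$ for $a\geq a_0$. Then
$$\frac p{100a^2}\leq\frac1a-\frac1{a+1}+\frac1\nu\leq\frac1{a^2}+\frac1\nu .$$
By (\ref{explicit}), $\nu\leq a^2+2a\leq2a^2$, and so $p\nu\leq300a^2$. Either $p=d+1$ or $p\geq a/4$, and therefore
\begin{equation}\label{lowd}
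a\geq c_2\min\{k,\sqrt{kd}\}.
\end{equation}
If instead $a<a_0$, then (\ref{explicit}) gives $\nu\leq(a_0+2)a$, so (\ref{lowd}) holds after decreasing $c_2$. Inequalities (\ref{explicit}), (\ref{lowell}) and (\ref{lowd}) prove part (2). \hfill$\square$

\section{Proof of Theorem \ref{thm:rough}}\label{app:rough}

Write $h_{\bc,\alpha}(s)=s^{-a}\kappa(s)$. For the lower bound, take $\bc=(1,\ldots,1)^\top$ and equidistant points with $\zeta_{ij}^\alpha=\log(m-1)$ for $i\neq j$. Then
$$\kappa(s)=m+m(m-1)\exp\{-s^{-\alpha}\log(m-1)\}.$$
By Lemma \ref{lem:reduce} with $\varphi(\theta)=1+\theta$, validity requires $h_{\bc,\alpha}'(1)\leq0$. This says that $a\geq\kappa'(1)/\kappa(1)=\frac\alpha2\log(m-1)$.

For the upper bound, let the points and $\bc$ be arbitrary. We use two known results. First, if $\mathbf M$ is an $m\times m$ correlation matrix, then $[\mathbf M_{ij}^2-1/m]$ is positive semidefinite \citep[Corollary 2]{V20}. Apply this to $\mathbf M=[e^{-(t'-t)\zeta_{ij}/2}]$ and take the Hadamard product with $[e^{-t\zeta_{ij}}]$. We get
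\begin{equation}\label{vyb}
0\leq Q_{\bc}(t)\leq m\,Q_{\bc}(t'),\qquad0<t\leq t'.
\end{equation}
Second, let $S$ be the positive stable variable with $\E e^{-\zeta S}=e^{-\zeta^\alpha}$, and put $\gamma=\alpha/(1-\alpha)$. Then $S$ has the law of $WZ^{-1/\gamma}$, where $Z$ is standard exponential and $W>0$ is independent of $Z$ \citep{K75}. Hence
$$\kappa(s)=\E\,Q_{\bc}(S/s)=\int_0^\infty s^{-\gamma}\exp(-ys^{-\gamma})\,\Psi(y)\,\dd y,\qquad\Psi(y)=\E\,Q_{\bc}(Wy^{-1/\gamma}).$$
The function $\Psi$ is bounded and nonnegative. By (\ref{vyb}), $\Psi(y)\leq m\Psi(y')$ whenever $y\geq y'$. Integrating against $e^{-y'}$ over $0<y'<1$ shows that $\Psi(y)\leq2m\kappa(1)$ for $y\geq1$. With $L=1+\log m$, it follows that
$$\int_0^\infty(1+y)^ie^{-y}\Psi(y)\,\dd y\leq\Big\{(1+L)^i+2m\int_L^\infty(1+y)^ie^{-y}\,\dd y\Big\}\kappa(1)\leq C_iL^i\kappa(1),$$
where $C_i$ depends only on $i$.

The $i$th derivative of $s^{-\gamma}\exp(-ys^{-\gamma})$ at $s=1$ is $e^{-y}$ times a polynomial in $y$ of degree $i$, with coefficients depending only on $i$ and $\alpha$. So there is $C=C(d,\alpha)$ such that $|\kappa^{(i)}(1)|\leq(CL)^i\kappa(1)$ for $1\leq i\leq r$. Let $(a)_n=a(a+1)\cdots(a+n-1)$, and note that $(a)_{n-i}\leq a^{-i}(a)_n$. For $0\leq n\leq r$, Leibniz's rule gives
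$$(-1)^nh_{\bc,\alpha}^{(n)}(1)=\sum_{i=0}^n\binom ni(a)_{n-i}(-1)^i\kappa^{(i)}(1)\geq(a)_n\,\kappa(1)\Big\{2-\Big(1+\frac{CL}a\Big)^n\Big\}.$$
This is nonnegative for $a\geq2rCL$. Dilating the latent points gives the same signs at every $s>0$, and Lemmas \ref{lem:polya} and \ref{lem:reduce} finish the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:chordal}}\label{app:chordal}

If $a\geq\nu$, then $h_{\bc}$ is completely monotone by (\ref{spec}), and so is $h_{\bc}\circ f_2$. Thus $h_{\bc}(f_2(\|\bm x-\bm y\|^2))$ is a mixture of Gaussian covariances on $\R^{d+1}$. Lemma \ref{lem:reduce} with $\varphi(\theta)=f_2(2-2\cos\theta)$ gives validity.

Conversely, suppose that the model is always valid, and take $f_2(t)=1+t/c_S^2$. As in Appendix \ref{app:main}, $h_P(1+\|\bm x-\bm y\|^2/c_S^2)$ is a covariance on $\Sp^d$ for every $P$ of degree at most one. Again $h_P'(1)\leq0$, so (\ref{explicit}) holds and $a>0$. Letting $c_S\to0$ shows that $h_P(1+x^2)$ is a covariance on $\R$. Now
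$$e^{-yx^2}=(\pi y)^{-1/2}\int_\R e^{2\imath\rho x}e^{-\rho^2/y}\,\dd\rho,$$
so (\ref{laplace}) and Bochner's theorem give
$$\int_0^\infty y^{a-3/2}e^{-y-\rho^2/y}\big\{(y-z)^2-\eta y^2\big\}\,\dd y\geq0,\qquad z\in\R,\ \rho>0 .$$
Take $z=\rho$ and substitute $y=\rho v$:
$$\int_0^\infty v^{a-3/2}e^{-\rho(v+1/v)}\big\{(v-1)^2-\eta v^2\big\}\,\dd v\geq0 .$$
Divide by $\int_0^\infty v^{a-3/2}e^{-\rho(v+1/v)}\dd v$ and let $\rho\to\infty$. The weight concentrates at $v=1$, and by Laplace's method the ratio tends to $-\eta$. Hence $\eta\leq0$, that is, $a\geq\nu$. \hfill$\square$

\end{document}
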